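# A Do-Calculus for Partial Ancestral Graphs without Assuming Acyclicity

Claude

*Autonomous unpublished manuscript*

## Abstract

The do-calculus for partial ancestral graphs (PAGs) predicts the effects of interventions from observed conditional independence relations. It assumes that the causal structure is acyclic, which those relations cannot in general confirm, and it can give wrong answers for linear systems with feedback. In this paper we drop that assumption. We consider all diagrams, cyclic or not, with latent confounders but no selection bias, that have the d-separations of a given PAG. The models form a class with positive densities that includes acyclic models, linear Gaussian feedback models and uniquely solvable finite-valued models. For this class we give a sound do-calculus, and a necessary and sufficient condition for an unconditional effect to be identifiable, together with a formula. Deciding identifiability is coNP-hard, but takes polynomial time if, for instance, the PAG has no bi-directed edge.

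## 1 INTRODUCTION

Predicting the result of an intervention from passive observations requires causal assumptions, preferably ones that the observations can check. Pearl's (1995) do-calculus assumes a known acyclic diagram. Zhang (2007, Theorem 2; 2008a) replaced the diagram by a PAG, which can be learned from independence tests. Jaber et al. (2019, 2022) then obtained a complete identification algorithm and a complete calculus for PAGs, and Chen and Mooij (2026) extended both to selection bias.

All these results assume acyclicity, and the assumption matters even when the data fit a PAG perfectly. Consider a linear model with the diagram

a₁ → b ← a₂,  b → c → d → b.  (∗)

It has exactly the d-separations of the acyclic graph with edges aᵢ → b, aᵢ → d, b → d, b → c and d → c. The PAG contains b → c, so the calculi above yield P(b | do(c)) = P(b). For generic coefficients this is false.

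Earlier work on feedback addresses other questions. The calculus of Forré and Mooij (2019) needs a known diagram. Richardson (1996) and Strobl (2018) give sound discovery algorithms. Closest to us, Mooij and Claassen (2020) show that the marks and visible edges of a PAG keep their meaning under feedback if the distribution is faithful to σ-separation. Garcez Vicente et al. (2026) treat covariate selection in that setting. However, σ-faithfulness excludes (∗), because linear models obey the stronger d-separation Markov property.

We work with d-separation. Section 2 fixes the class of models, and Section 3 determines what a PAG implies about possibly cyclic diagrams. Section 4 gives a sound calculus (Theorem 1). Section 5 gives a complete criterion for unconditional effects (Theorem 2) and shows that deciding it is coNP-hard (Theorem 3). Section 6 contains examples, and Section 7 lists what remains open.

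## 2 PRELIMINARIES

### 2.1 DO OPERATOR AND FEEDBACK

A *diagram* G on a finite set V has directed and bi-directed edges and no self-loops. Directed cycles are allowed. We write pa, sp and An for parents, spouses and ancestors, and G − X for the subgraph induced on V∖X. A set A is *ancestral* if An(A) = A. A *district* is a connected component under bi-directed edges.

On a *collider walk* every interior vertex is a collider; a single edge qualifies. A collider walk between distinct vertices contains a collider path between them. A walk is *open* given C if its colliders are in C and its non-colliders are not. *Separation* (d-separation) is the absence of open walks.

For ancestral A, let H(G,A) be the undirected graph joining the ends of all collider paths inside A. It is the union of the cliques Δ ∪ pa(Δ) over the districts Δ of A. We use the moralization criterion (Spirtes 1995, Koster 2002): C separates a and b in G if and only if it separates them in H(G, An({a,b} ∪ C)). Separation in H(G,A) for a larger ancestral A is therefore sufficient.

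**Definition 1 (model).** A *model* for G assigns to each v a noise variable U_v and a function f_v(x_v, x_pa(v), u_v) ≥ 0 such that:

1. U_S and U_S′ are independent whenever S and S′ are disjoint and no bi-directed edge joins them.
2. For each T ⊆ V, the integral ∫ ∏_{v∈T} f_v dx_T is a finite positive constant, whatever the values of x_{V∖T} and u.
3. The function m_T(x) = 𝔼 ∏_{v∈T} f_v is finite and positive.

The density of x_T under do(x_{V∖T}) is m_T divided by the constant in (2).

Subject to positivity, this covers three familiar classes.

- **Acyclic models with latent variables.** Here f_v is a conditional density.
- **Linear Gaussian models** x = Bx + ε in which I − B has nonzero principal minors. Split a small independent part off each error, and let f_v be its density.
- **Finite-valued structural equations** that have a unique solution under every intervention and all noise values. Here f_v indicates that the equation for v holds.

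Equalities of densities hold almost everywhere, and ∝ denotes equality up to a factor independent of x. For disjoint X, Y, Z, W, the three rules have the conclusions

(R1) P(Y | do(X), Z, W) = P(Y | do(X), W),

(R2) P(Y | do(X), do(Z), W) = P(Y | do(X), Z, W),

(R3) P(Y | do(X), do(Z), W) = P(Y | do(X), W).

When the diagram is known, Pearl's argument with intervention vertices carries over.

**Proposition 1.** *In every model for G:*

1. *(R1) holds if W separates Y and Z in G − X.*
2. *(R2) holds if W separates them in G − X with the edges out of Z deleted.*
3. *(R3) holds if, in G − X, each z ∈ Z is separated from Y by W or is not an ancestor of Y ∪ W.*

*Proof.* Work in G − X. Put C = W ∪ Z in cases 1 and 2, put C = W in case 3, and let A = An(Y ∪ C). Under do(X), the density of A is proportional to the product of m_Δ over the districts Δ of A. Each factor involves only a clique of H = H(G − X, A), which gives case 1.

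Adding do(Z) changes only the factors of districts that meet Z. Give each z ∈ Z a new parent. An open walk given C from a new vertex to Y would contradict the hypothesis. In case 2, take its part from the last visit to Z, which is into Z. In case 3, take its part after the last new vertex, which begins with a directed walk from Z to Y ∪ W. So the changed factors involve no vertex connected to Y in H − C, and they cancel from the density of Y given C. □

### 2.2 MAGs AND PAGs

A *maximal ancestral graph* (MAG) is an acyclic diagram in which no vertex is a spouse of its ancestor and any two non-adjacent vertices can be separated. Every acyclic diagram has a MAG with the same separations and ancestor relations (Richardson and Spirtes 2002). A PAG 𝒫 displays the edge marks shared by a Markov equivalence class of MAGs.

Let [𝒫] be the set of **all** diagrams on V, cyclic or not, with the separations of that class. Fix a MAG M in the class whose bi-directed edges are all bi-directed in 𝒫. One is obtained by turning each ∘→ into → and orienting the ∘–∘ edges acyclically without unshielded colliders (Zhang 2008b, Theorem 2). *Graphical terms refer to M unless another diagram is named.*

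For a ≠ b, let κ(a,b;T) say that no set containing T∖{a,b} separates a and b. By moralization, this holds exactly when there is a collider path between a and b inside An(T ∪ {a,b}), in any one diagram of [𝒫]. In particular, κ(a,b;∅) is adjacency in M.

Write u ⊑ v if κ(a,b;T ∪ {u}) implies κ(a,b;T) whenever v ∈ T ∪ {a,b}. This is a preorder, and it contains the ancestor relation of every diagram in [𝒫]. Hence:

> **(A)** If a diagram in [𝒫] has a collider walk between a ≠ b each of whose vertices is ⊑ a or ⊑ b, then a and b are adjacent in M.

## 3 THE DIAGRAMS COMPATIBLE WITH A PAG

### 3.1 POSSIBLE ANCESTORS

Call an edge t → s of a diagram *nested* if pa(s) ⊆ pa(t) ∪ {t} and sp(s) ⊆ sp(t). This is a one-sided version of Chickering's (1995) covered edges.

**Lemma 1.** *Let t → s be nested in G, and let the ancestral set A contain t but not s. Then A ∪ {s} is ancestral, and H(G, A ∪ {s}) has the same edges and the same separations among vertices of A as H(G,A).*

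*Proof.* The parents of s lie in A, and s has no child there. In a collider walk through s we may replace s by t, contracting t → s if it occurs. So s creates no edge within A, and its neighbours in H(G, A ∪ {s}) are pairwise adjacent. □

At most one nested edge of M enters each vertex, so the nested edges form rooted *trees*. If t is above s in a tree and u is not on the tree path between them, an edge from u into s is *inherited* by t, with the same type.

**Lemma 2.** *The ends of a bi-directed edge of M are ⊑-incomparable. An edge u → s of M satisfies s ⊑ u if and only if u and s are in the same tree.*

*Proof.* Suppose u ↔ v and u ⊑ v, and add u → v to M. The result is acyclic, its ancestor relation lies in ⊑, and each of its collider paths gives one in M on the same vertices. So κ is unchanged.

Two MAGs are equivalent if they agree on adjacencies, unshielded colliders and colliders on common discriminating paths (Spirtes and Richardson 1996). In the last two cases, the vertex w in question is a collider exactly when κ(a,b;{w}) holds for the ends a, b. The MAG of the enlarged diagram is thus equivalent to M. It contains u → v, contrary to the choice of M.

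By Lemma 1, the members of a tree are ⊑-equivalent. Conversely, let u → s and s ⊑ u. In a topological order, let t be the last parent of s that is a descendant of u, possibly u itself. Then s ⊑ t, so by (A) every other parent or spouse w of s is adjacent to t.

If w ↔ s, then w is incomparable with t, so w ↔ t. If w → s, then w ⊑ t, and the choice of t forces w → t. Thus t → s is nested. If t ≠ u, repeat the argument with u → t. □

**Definition 2 (cells).** Go through V in a topological order. A vertex s with a nested edge t → s joins the cell L of t if

- s has at least two parents in L, or
- s is adjacent to every parent and spouse of the first vertex of L.

Every other vertex starts a new cell. The first vertex of a cell is its *source*. Let In(L) be the set of parents and spouses of the source, and let R(L) be the set of members of L adjacent to all of In(L).

In (∗), the set {b,c,d} is a cell. Inheritance and the definition give three properties.

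- **(C1)** Edges inside L are directed. The parents in L of each non-source member form a nonempty clique.
- **(C2)** An edge into s ∈ L from outside L is inherited by all ancestors of s in L.
- **(C3)** A member with exactly one parent in L belongs to R(L).

Call a path *possibly directed* if each of its edges points forward or lies inside a cell. Write u ≤ v if there is such a path from u to v. By (C2), the equivalence classes of ≤ are the cells. Write u < v if u ≤ v and the cells differ. Put Ant(T) = {u : u ≤ t for some t ∈ T}, and call sets of this form *lower sets*.

Since ≤ lies in ⊑, adjacent vertices of different cells are joined by u → v if u < v, and by u ↔ v if they are incomparable. By Lemma 1, moralization in M may use Ant in place of An.

**Lemma 3.** *Every directed edge of a diagram G ∈ [𝒫] lies inside a cell or is an edge of M.*

*Proof.* The ends of an edge of G are adjacent in M. By Lemma 2, a directed edge of G that is not in M reverses an edge of M within some tree K. By inheritance and acyclicity, edges of M within K point down the tree. Let K_r be the subtree rooted at r. It suffices to show, for each source r in K, that no directed edge of G leads from K_r to K∖K_r.

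This is trivial for the root. Suppose it holds for the source r of a cell L. Let r′ be a source whose nested edge comes from c ∈ L. Put K′ = K_r′ and O = K_r∖(K′ ∪ {c}). Since r′ did not join L, inheritance shows that no vertex of O is adjacent to K′, and that some u ∈ In(L) is not adjacent to K′. It remains to exclude an edge s → c of G with s ∈ K′.

Suppose there is one. A directed G-path that leaves K_r also leaves K, and so ascends strictly in ⊑ by Lemma 2. It cannot then reach c or u. In particular, c is not a G-ancestor of u. Moreover, G has no edge o → c with o ∈ O, since (A) would make o adjacent to s. Hence no vertex of O is a G-ancestor of c or u.

If u and c are not adjacent, their other G-ancestors separate them. But the M-path from u to r and then down the tree to c has no collider, and its interior lies in O. It is open, a contradiction.

If they are adjacent, G has a collider path between them inside An_G(c,u). If this path is into c, extend it by s → c. Otherwise it starts with c → t, where t is a G-ancestor of c and hence lies in K′; delete this first edge. In both cases (A) makes u adjacent to K′, a contradiction. □

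Thus every lower set A is ancestral in every G ∈ [𝒫]. Also H(G,A) = H(M,A), since both graphs record κ(·,·;A).

The next lemma shows that cells cannot be made smaller. Its proof reassigns equations to variables, a device used for linear models by Lacerda et al. (2008).

**Lemma 4.** *Let L be a cell. Each of the following requirements is met by some diagram in [𝒫] that contains all directed edges of M with head outside L.*

*(a) Given z ∈ R(L), the diagram is a MAG that differs from M only inside L, and z has no parent in L.*

*(b) A given chordless path in L is directed from its first vertex to its last.*

*(c) Given adjacent s, z ∈ L, the only edge into z is s → z.*

*Proof.* We use two constructions.

*Reordering.* Let Q be a nonempty clique in R(L). The set R(L) is closed under parents in L, so it is connected and chordal by (C1). Maximum cardinality search orders it, starting with Q, so that the earlier neighbours of each vertex but the first form a nonempty clique (Tarjan and Yannakakis 1984). Redirect the edges inside R(L) accordingly, obtaining M′.

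Properties (C1)–(C3) persist, so each non-source member still receives a nested edge from its last parent in L. In both M and M′, (C1) and (C2) allow any collider path with at least two edges, one of them inside L, to be shortened. Hence the two graphs have the same H on lower sets, and they are equivalent by Lemma 1. Taking Q = {z} gives (a).

*Shifting.* Let S = {s₁,…,s_k}, with s_k = w and k ≥ 2, be the ancestors of w within L in M′, listed in order. Suppose each sᵢ with i ≥ 3 has at least two parents in L. Let γ be a directed path from s₁ to w. Let σ send each vertex of γ except w to its successor, and fix the rest of S.

Call the pair ({t} ∪ pa(t), sp(t)) the *family* of t. Form G from M′ by giving each t ∈ S the family of σ(t). In G the reverse of γ is a directed path.

We claim that S is strongly connected in G. Let B ⊆ S be nonempty and closed under G-parents in L. Then B contains σ(B) and its M′-parents in L. So the first member b of B is not in σ(B). Only w has two preimages, whence w ∈ B and σ(B) = B∖{b}. The second member of B therefore has b as its only M′-parent in L. This forces b = s₁, so B contains all M′-ancestors of w in L, and B = S.

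It follows that every G-ancestral set meeting L contains S. The G-families on S are the M′-families of s₂,…,s_k. By (C3), the family of s₂ includes that of s₁ and has the same spouses. Hence a set that contains S or misses L is ancestral in G exactly when it is ancestral in M′, and then it has the same H in both. So An_G(T) is An_M′(T), with S added if that set meets L. By Lemma 1, G ∈ [𝒫].

For w ∉ R(L), the hypothesis of shifting can always be arranged. Let o be the first vertex outside R(L) on the tree path from the source to w. Reorder with Q the set of parents of o in L. Then S consists of Q and the tree path from o to w, and (C3) gives the hypothesis.

For (b), let the path start at w. By (C1) it has no collider after any reordering. If w ∈ R(L), use (a). Otherwise the path has the form w ← ⋯ ← w′ → ⋯ in M′. Shift along a path γ that ends with the segment from w′ to w.

For (c), if both vertices are in R(L), reorder with Q = {s,z}. Otherwise reorder as above for the later of the two. Shift along a path ending with the edge between them. Now s and z have the same family and are parents of each other. Deleting all edges into z except s → z changes neither the ancestor relations nor H. □

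By Lemmas 3 and 4(b) and property (C2), **u ≤ v exactly when u is an ancestor of v in some diagram of [𝒫].**

### 3.2 FIRM EDGES

Zhang's calculus relies on the fact that a visible edge cannot be confounded. With feedback this is no longer true, and we need a stronger notion.

**Definition 3 (firmness).** An edge z → v between different cells is *firm* if no diagram in [𝒫] has a bi-directed edge between z and the cell of v.

Given G ∈ [𝒫], let E(v) be the G-district of v within Ant(v). The next lemma shows that firmness excludes indirect confounding too.

**Lemma 5.** *Let t belong to a cell L with source r, and let z ∈ E(t)∖L. Then some G′ ∈ [𝒫] contains z ↔ r and all edges of M between vertices ≥ r.*

*Proof.* Put A = Ant(L)∖L, which is a lower set. Say that w ∉ A is *attached* to a ∈ A if G has a collider path inside Ant(a,w) that leads into a from some descendant w\* of w in the cell of w. In particular, r is attached to z. Let G′ consist of

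- the edges of G inside A;
- the edges of M that are not into A;
- a ↔ w whenever w is attached to a and a ≰ w;
- the special edge z ↔ r.

Call a sequence of vertices *linked* if any consecutive u, u′ are joined by a collider walk of G inside Ant(u,u′) that is into whichever of them are interior to the sequence. Distinct consecutive members are adjacent in M, by (A). Deleting an interior member that is ≤ a neighbour leaves a linked sequence.

*Separations of M hold in G′.* Lower sets are ancestral in G′. So it suffices to turn each collider path of G′ into one of M, within every lower set containing it. For paths inside A this follows from H(G,·) = H(M,·).

Otherwise, treat each maximal run of vertices in A separately. An endpoint joined by a directed edge to the outside of A needs no change. Any other run forms a linked sequence together with the vertices w\* of its one or two flanking vertices w. Make all possible deletions.

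If part of the run survives, we obtain a collider walk of M that enters each w\* from A. By (C2) we may replace w\* by w.

If nothing survives, there are two flanks w and w′, and each vertex of the run is ≤ one of them. Suppose w′ ≤ w. Then the edge joining the run to w must be the special edge. So w = r and w′ ∈ L, and the edge at w′ must be special too, which is impossible. Hence the flanks are incomparable, and (C2) gives w ↔ w′ in M.

*Separations of G′ hold in G.* The nested edges inside cells outside A remain nested in G′. By Lemma 1, moralization in G′ may therefore use an ancestral set B that contains every such cell it meets. By Lemma 3, B is ancestral in G. It suffices to prove H(G,B) ⊆ H(G′,B).

Take a collider path of G in B. Repeatedly delete an interior vertex that is ≤ a current neighbour lying outside A. Each deleted vertex is then ≤ one of the two survivors flanking it that lies outside A. Consider consecutive survivors.

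- If both are in A, they are joined by their original edge.
- If neither is in A, they are joined by an edge of M, which is into whichever of them are interior.
- Let them be a ∈ A and w ∉ A. If a ≤ w, then a is an endpoint and a → w is in G′. If a ≰ w, the next vertex on the subpath from a is ≤ w, so the subpath is into a. Then a ↔ w is in G′.

These edges form a collider path of G′. □

Firmness is decidable, since [𝒫] is finite, but Theorem 3 will show that deciding it is hard. The following tests take polynomial time.

**Proposition 2.** *Let z → v join different cells. Let L be the cell of z, and r the source of the cell of v.*

*(a) If a neighbour of z in L is a parent of r, the edge is not firm.*

*(b) Otherwise it is firm if z ∉ R(L). It is also firm if there is a collider path into z from a vertex not adjacent to r, whose last edge comes from outside L and whose interior vertices are parents of r that form singleton cells.*

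*(c) If only singleton cells have spouses, the edge is not firm in the remaining case.*

*Proof.* (a) Let s be the neighbour. Add z ↔ r to the diagram of Lemma 4(c). A collider path using the new edge ends at z or s. Both are parents of r, so H is unchanged.

(b) If the edge is not firm, Lemma 5 gives G ∈ [𝒫] containing z ↔ r. A G-parent of z in L would be a parent of r, by (A). So no other member of L is a G-ancestor of z.

Suppose some u ∈ In(L) is not adjacent to z. The M-path from u through the source of L and down the tree to z is then open given An_G(u,z)∖{u,z}, a contradiction.

Now suppose the stated collider path exists. Each of its edges, say from u into u′, corresponds to a collider path of G inside An_G(u,u′). That path is into u′, because u′ is neither a G-ancestor of u nor on a directed cycle. Concatenate these paths and z ↔ r. By (A), the first vertex is adjacent to r, a contradiction.

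(c) In the MAG of Lemma 4(a), there is no collider path into z, with all interior vertices parents of r, from a vertex not adjacent to r. That is, z → r is invisible. The ends of an invisible edge have a common latent parent in some DAG with that MAG (Zhang 2008a, Lemma 10). □

In particular, if all cells are singletons, the firm edges are exactly the visible ones.

## 4 A DO-CALCULUS W.R.T. PAGs WITH FEEDBACK

We first show that surgery on M accounts for the corresponding surgery on every diagram of [𝒫].

**Lemma 6.** *Let G ∈ [𝒫]. Obtain G′ from G by deleting all edges at X and all edges out of Z. Obtain M′ from M by deleting all edges at X and all firm edges out of Z. Then every separation of M′ holds in G′.*

*Proof.* We use two published facts.

- In any diagram, cyclic or not, a separation holds exactly when the corresponding independence holds in all its linear Gaussian models (Spirtes et al. 1998).
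- A nonsingular Gaussian distribution that satisfies the separations of a MAG comes from a linear model on that MAG (Richardson and Spirtes 2002, Theorem 8.14).

Take a linear Gaussian model on G′. Its distribution satisfies the separations of G, so it comes from a linear model on M. We show that the latter model is supported on M′.

Let v have cell L. The set (Ant(v)∖L) ∪ An(v) is ancestral and contains no child or spouse of v. So the coefficients in the equation for v are its regression coefficients on the rest of this set. Each member of X is independent of all other variables. Hence all coefficients and error covariances on edges at X vanish.

Let z → v be firm, with z ∈ Z. In G′ the vertex z has no child and no parent in L. A collider path of G′ from z to L inside Ant(v) would therefore put z in E(t) for some t ∈ L, contrary to Lemma 5. So z is independent of L given the rest of Ant(v), and the coefficient of z → v vanishes.

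Thus every linear Gaussian model on G′ satisfies the separations of M′, and the first fact finishes the proof. □

**Theorem 1 (do-calculus given a PAG, allowing feedback).** *The following rules are valid in every model (Definition 1) whose diagram is in [𝒫].*

1. *If W separates Y and Z in M − X, then (R1) holds.*
2. *If W separates Y and Z in M − X after some or all firm edges out of Z are deleted, then (R2) holds.*
3. *If each z ∈ Z is separated from Y by W in M − X, or has no possibly directed path to Y ∪ W avoiding X, then (R3) holds.*

*Proof.* We check the hypotheses of Proposition 1. For rule 2 use Lemma 6. For rule 1, and for the first alternative of rule 3, use Lemma 6 with Z = ∅. The second alternative follows from Lemma 3. □

## 5 A COMPLETE CRITERION FOR IDENTIFICATION

For disjoint X and Y, call P(Y | do(X)) *identifiable from 𝒫* if it is the same in any two models that have diagrams in [𝒫] and the same observational distribution. As usual, these models need not be faithful.

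Let T be a union of cells. Its *components* are its connected components under bi-directed edges and edges inside cells. A cell L ⊆ T is *removable* if no member of L has both a spouse in T and a child in T∖L. The following procedure is modelled on that of Tian and Pearl (2002).

> **Reduce(Δ).** Start with T = V and repeat the following. Replace T by its component containing Δ. If T = Δ, succeed. Otherwise delete any removable cell in T∖Δ, and fail if there is none.

Along the way we compute a function k_T, starting with the observational density at T = V. When L is deleted, let J be the set of its members with a spouse in T, and use

$$k_{T\setminus L}\;\propto\;\int \frac{k_T}{P(x_{L\setminus J}\mid x_J,\;x_{\mathrm{Ant}(L)\setminus L})}\;dx_J. \tag{1}$$

To pass to a component T′, list the cells L₁, L₂, … of T compatibly with ≤, put Tᵢ = L₁ ∪ ⋯ ∪ Lᵢ, and use

$$k_{T'}\;\propto\prod_{i:\,L_i\subseteq T'}\frac{\int k_T\,dx_{T\setminus T_i}}{\int k_T\,dx_{T\setminus T_{i-1}}}. \tag{2}$$

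The intermediate functions need not be post-intervention densities, so we must first say what they are.

Fix a model with diagram G ∈ [𝒫]. Put E(T) = ⋃_{v∈T} E(v), and call T *closed* if E(T) = T. Two vertices u and v *touch* if E(u) ∪ E(v) is connected by bi-directed edges of G. Distinct touching vertices are *tied* if neither u < v nor v < u. The definitions, Lemma 3 and (A) give:

- **(E1)** If u ∈ E(v), then E(u) ⊆ E(v). If u ≤ v and they touch, then u ∈ E(v).
- **(E2)** A vertex of E(v) ∪ pa_G(E(v)) outside the cell of v is a parent of v in M.
- **(E3)** If v is tied to a vertex u in another cell, each vertex of E(v) ∪ pa_G(E(v)) in the cell of v is a spouse of u in M.

The *strands* of T are its connected components under ties. Define

$$k_T=\prod_{\Gamma\text{ a strand of }T}\frac{m_{E(\Gamma)}}{m_{E(\Gamma)\setminus\Gamma}}.$$

We will show that these functions obey (1) and (2).

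**Lemma 7.** *If S is closed, then k_S = m_S.*

*Proof.* Use induction on |S|. Both sides factor over the G-districts of S, which are closed. So assume that there is only one.

Suppose u ∈ E(v), with u and v in different strands of S. Then u < v. Any u′ ∈ S tied to u touches v and is not tied to v. It cannot satisfy v < u′, since then u < u′. So u′ < v and u′ ∈ E(v). It follows that the whole strand of u is < v.

Let Γ be the strand of a ≤-maximal member of S. By the previous paragraph, S∖Γ is closed. Also E(Γ) = S. Otherwise some w ∈ S∖E(Γ) touches some v ∈ Γ. They are not tied, and w < v is excluded by (E1). So v < w and v ∈ E(w), which contradicts the closedness of S∖Γ.

Hence k_S = (m_S / m_{S∖Γ}) k_{S∖Γ} = m_S. □

Call T *good* if no tie joins T to E(T)∖T. The set V is good, and so is any union of strands of a good set. If T is good, B ⊆ T and E(T)∖B is closed, then Lemma 7 gives

$$k_T/k_{T\setminus B}=m_{E(T)}/m_{E(T)\setminus B}. \tag{3}$$

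**Lemma 8.** *Let T be a good union of cells and L ⊆ T a cell. Let J ⊆ L contain all members with a spouse in T, and no member with a child in T∖L. Then T∖L is good and (1) holds.*

*Proof.* Let L¹ consist of the members of L tied to T∖L, and put L⁰ = L∖L¹. Tied members of L have the same set E(·). Hence E(Lⁱ) ∩ L = Lⁱ for i = 0,1, and L⁰ is a union of strands of T.

By (E3), L¹ and its G-parents in L lie in J. By (E2), no member of J belongs to E(T∖L) or is a G-parent of it. Therefore E(T∖L)∖(T∖L) lies in (E(T)∖T) ∪ L⁰, so T∖L is good. Moreover, k_{T∖L} does not involve x_J.

Put S = E(T∖L⁰). The set S∖L¹ = E(T∖L) ∪ (E(L¹)∖L) is closed, and its factors f_v do not involve x_J. By (3),

$$k_{T\setminus L^0}/k_{T\setminus L}=m_S/m_{S\setminus L^1}=\int\prod_{v\in L^1}f_v\,d\mu_1 .$$

Here μ₁ is the law of U, reweighted by the factors of S∖L¹ and normalized. It does not depend on x_J.

In the same way, k_{L⁰} = ∫ ∏_{v∈L⁰} f_v dμ₀ for a probability measure μ₀ that does not depend on x_L. Likewise, k_{L¹} involves x_L only through x_J.

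Applying Lemma 7 to Ant(L) and Ant(L)∖L gives P(x_L | x_{Ant(L)∖L}) ∝ k_{L⁰} k_{L¹}. So the denominator in (1) is k_{L⁰}/g, where g = ∫ k_{L⁰} dx_{L∖J}. Since k_T = k_{L⁰} k_{T∖L⁰}, the right side of (1) equals

$$k_{T\setminus L}\iint\Big[\int\prod_{v\in L^1}f_v(x,u)\prod_{v\in L^0}f_v(x,u')\,dx_L\Big]\,d\mu_0(u')\,d\mu_1(u).$$

We used here that the factors of L¹ do not involve x_{L∖J}. The measure μ₁ may involve x_{L∖J}, but only at its fixed value, which is distinct from the integration variable in g. The bracket is constant by Definition 1. □

We can now state the main theorem. Let D be the set of vertices, including those of Y, that have a possibly directed path to Y avoiding X.

**Theorem 2 (identification given a PAG, allowing feedback).** *For the models of Definition 1, P(Y | do(X)) is identifiable from 𝒫 if and only if*

1. *no cell meets both X and D (so that D is a union of cells);*
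2. *every directed edge from X to D is firm; and*
3. *Reduce(Δ) succeeds for every component Δ of D.*

*In that case P(x_Y | do(x_X)) ∝ ∫ ∏_Δ k_Δ dx_{D∖Y}, where each k_Δ is computed by (1) and (2).*

*Proof. Sufficiency.* By Lemma 7, k_V is proportional to the observational density. Lemma 8 shows that deleting a removable cell preserves goodness and obeys (1).

Ties join only cell-mates or spouses. So a component T′ of a good set T is a union of strands, and it is good. Repeated use of Lemma 8 with J = L gives k_{Tᵢ} ∝ ∫ k_T dx_{T∖Tᵢ}. For Lᵢ ⊆ T′, the ratio k_{Tᵢ}/k_{Tᵢ₋₁} equals k_{T′∩Tᵢ}/k_{T′∩Tᵢ₋₁}, and (2) follows by telescoping. So each k_Δ is determined by the observational density up to a constant.

By (E2), a vertex of E(v)∖D with v ∈ D is a parent of v, and so lies in X. Lemma 5 and condition 2 exclude this. Hence D is closed, and m_D = k_D = ∏ k_Δ. By Lemma 3, D is ancestral in G − X, so its density under do(X) is proportional to m_D. This proves the formula.

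*Necessity of 1 and 2.* Suppose a path of length ℓ from z ∈ X to y ∈ Y has no other vertex in X. Suppose it is directed in one diagram of [𝒫], while in another it is into z and has no collider.

Let the variables on the path form a centred Gaussian Markov chain with unit variances and neighbour correlations 1/2. Let all other variables be independent standard normals. Both diagrams have a linear model with this distribution that uses only the edges of the path. The mean of x_y under do(X) is x_z/2^ℓ in the first model and 0 in the second. So it suffices to find such a path.

If condition 1 fails, choose a ≤-maximal cell L meeting both X and D. Take a possibly directed path from L to Y avoiding X, and let s be its last vertex in L. The later cells on it miss X. By (C2), there is a directed path from s to Y through these cells. Precede it by a shortest path in L from X ∩ L to s. Lemma 4(b), applied to this shortest path and to its reverse, supplies the two diagrams.

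If condition 1 holds, every source in D has a directed path to Y inside D. Let z → v be a non-firm edge from X to D, and let r be the source of the cell of v. Then M contains z → r → ⋯ → y, and Lemma 5 supplies a diagram containing z ↔ r → ⋯ → y.

*Necessity of 3.* We use the hedge theorem for the acyclic diagram M (Huang and Valtorta 2006, Shpitser and Pearl 2006), in the following form. Let Δ′ be a district of the set of ancestors of Y in M − X. Suppose some F′ ⊋ Δ′ is connected by bi-directed edges, and each of its members has a directed path to Δ′ inside F′. Then two finite-valued models for M have the same positive observational distribution but different P(Y | do(X)).

Let condition 1 hold, and let Reduce(Δ) fail at T. Let F be the set of members of T that have a spouse in T. The set T is a single component with at least two cells. By (C2), all its sources lie in F, they are connected among themselves by bi-directed edges, and each member of F is a spouse of one of them. So every subset of F containing the sources is connected by bi-directed edges.

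No cell in T∖Δ is removable. By (C2), the source of each such cell has a directed path inside F to the source of a later cell, and eventually to a source in Δ.

The sources in Δ lie in one district Δ′ of the ancestors of Y in M − X, and Δ′ ⊆ Δ. The union of Δ′ and the directed paths just found is the required set F′. □

Conditions 1 and 3 can be checked in polynomial time. By Proposition 2, so can condition 2 if only singleton cells have spouses, and in particular if 𝒫 has no bi-directed edge. Unless P = NP, there is no such test in general. This contrasts with the acyclic case (Jaber et al. 2019).

**Theorem 3.** *Deciding whether P(Y | do(X)) is identifiable from 𝒫 is coNP-hard, even if |X| = 2, |Y| = 1 and all cells have at most two members. Deciding whether an edge is firm is coNP-hard too.*

*Proof.* It is NP-complete to decide whether {1,…,n} has a two-colouring in which each of the given triples τ_j receives both colours (Lovász 1973). We may assume that every element occurs in a triple.

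Take vertices a, d, e, p, q, y and s₁,…,s_n. Take also pairs Bᵢ = {bᵢ⁰ → bᵢ¹} and C_j = {c_j⁰ → c_j¹}. An edge to a pair stands for edges to both members. Let M have the further edges

- a → sᵢ, sᵢ ↔ Bᵢ and sᵢ → C_j, for all i and j;
- Bᵢ ↔ C_j, for i ∈ τ_j;
- Bᵢ → p, Bᵢ → q, C_j ↔ p and C_j ↔ q, for all i and j;
- d → p, d → q, p → q and e → q;
- v → y, for all v ∉ {e,y}.

This graph is acyclic, and no vertex is a spouse of its ancestor. In such a graph, if two non-adjacent vertices are inseparable, each has a spouse that is a proper ancestor of the other. That ancestor cannot be the other's pair-mate, since pair-mates share spouses. So both vertices would lie among p, q and the C_j, and hence in distinct pairs C_j. But no spouse of one C_j is an ancestor of another. Thus M is a MAG, and its PAG 𝒫 can be computed in polynomial time (Zhang 2008b).

The arrowheads of its bi-directed edges are invariant. This follows from the discriminating paths a → sᵢ ↔ Bᵢ ↔ C_j and from the unshielded colliders

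a → sᵢ ↔ Bᵢ,  s_h → C_j ↔ Bᵢ (h ≠ i),  sᵢ → C_j ↔ p,  d → p ↔ C_j,

together with the analogous ones for q. The only nested edges are those inside pairs, so the cells are the pairs and the remaining singletons.

Put X = {p,q} and Y = {y}, so that D = V∖{p,q,e}. Condition 1 holds. Condition 3 holds because q and then p are removable from their component. The edge q → y is firm by Proposition 2(b), using e → q. So the effect is identifiable exactly when p → y is firm. We show that this edge fails to be firm exactly when a colouring exists.

*Suppose G ∈ [𝒫] contains p ↔ y.* Colour i according to whether sᵢ lies in the G-district of y, and fix j. Since H(G,·) = H(M,·) on lower sets, G has a collider path from a to d inside Ant(C_j ∪ {p}), and one from a to e inside Ant(C_j ∪ {q}).

The first path passes through p, the only available neighbour of d. So its colliders lie in the district of y. The colliders of the second do not, since (A) would otherwise make e adjacent to y.

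On either path, the second vertex is some sᵢ. Let w be the first later vertex outside Bᵢ. Then w ∈ C_j ∪ {p,q}, and κ(a,w;{sᵢ} ∪ Bᵢ) holds. In M this requires w ∈ C_j and i ∈ τ_j. Hence τ_j receives both colours.

*Suppose χ is a colouring with values 0 and 1.* Let G have the directed edges of M, with each pair made into a two-cycle. Give it the bi-directed edges

sᵢ ↔ bᵢ^χ(i),  bᵢ^ε ↔ c_j^ε (i ∈ τ_j, ε = 0,1),  c_j⁰ ↔ q,  c_j¹ ↔ p,  p ↔ y.

Its ancestral sets are the lower sets, so it suffices to prove H(G,A) = H(M,A) for each lower set A. For A = V, both are the union of the cliques V∖{y} and V∖{e}. Otherwise y ∉ A. Then H(G,A) ⊆ H(M,A), because pair-mates have the same outside parents and spouses in M.

Conversely, let Δ be an M-district of A. Its clique is plainly covered in G if Δ is a singleton or has the form {sᵢ} ∪ Bᵢ. Two cases remain.

- If p ∉ A, choose Bᵢ ⊆ Δ. The G-district of sᵢ contains a member of every pair in Δ and has the same clique.
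- If p ∈ A, take the G-district of q, or of p when q ∉ A. It contains some sᵢ, because every triple has both colours, and it has the same clique.

Thus G ∈ [𝒫], and p → y is not firm. □

## 6 ILLUSTRATION

In the smoking example of Zhang (2007), M has edges from *Income*, *Parents' smoking habits* and *Genotype* to *Smoking*, and from *Smoking* and *Genotype* to *Lung cancer*. All cells are singletons, and the edge from *Smoking* to *Lung cancer* is firm. Rules 2 and 3 justify adjustment for *Genotype*, with no assumption of acyclicity.

In example (∗), b and c share a cell, so P(b | do(c)) is not identifiable. Now add a vertex y whose only parent is c. It forms its own cell, and c → y is firm because c ∉ R({b,c,d}). Hence P(y | do(c)) = P(y | c), although c may lie on a feedback loop.

Suppose instead that y has parents c, d and a new parentless vertex g. The edges c → y and d → y are visible, so P(y | do(c,d)) is identifiable if the diagram is known to be acyclic. By Proposition 2(a), neither edge is firm, so the effect is not identifiable once feedback is allowed. This happens even though y lies on no cycle in any diagram of [𝒫].

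## 7 CONCLUSION

For the models of Definition 1, dropping acyclicity calls for two changes to the calculus for PAGs. Edges inside a cell may point either way, and firm edges take the place of visible ones. With these changes the three rules are sound, and Theorem 2 decides the identifiability of every unconditional effect.

Our completeness result concerns the criterion of Theorem 2. We have not shown that the three rules alone derive every identifiable effect, nor that each rule applies whenever all diagrams in [𝒫] sanction it. A complete criterion for conditional effects remains open. So do extensions to selection bias and to cyclic diagrams whose separations match no PAG.
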